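# Tight Level-based Analysis of Competitive Co-Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Lehre's level-based theorem for co-evolution bounds the runtime of a two-population algorithm on $m$ levels in terms of upgrade probabilities $z_j$, a growth rate $\delta$, a fraction $\gamma_0$, and the population size $\lambda$. We determine the best bound that follows from its conditions. If $\lambda$ meets an explicit lower bound and all $z_j\le\gamma_0/4$, then the worst-case expected number of interactions spent on any level before the final step is

$$\Theta\left(\frac{\lambda}{\delta}\ln\big(2+\gamma_0\min\{\delta\lambda,1/z_j\}\big)+\frac{\min\{1+\lambda\sqrt{z_j},\,1/\delta\}}{\delta z_j}\right).$$

This improves the known bound by a factor $\Omega(\lambda)$. It also shows that two populations can be slower, by a factor of order $1/\delta$, than the single-population theory suggests.

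For constant $\gamma_0,\delta$ and equal upgrade probabilities, we locate a sharp threshold on the population size, with a closed-form constant. Below the threshold, the runtime can be exponential in a power of $m$. It follows that the published condition on the population size is insufficient for some parameters. Finally, in the setting of Lehre's analysis of PDCoEA on BILINEAR, we replace the runtime bound $O(\lambda^3n)$ by the exact order $\Theta(\lambda n)$.

## 1 Introduction

A competitive co-evolutionary algorithm maintains two populations, the predators and the prey, and evaluates each against the other. Its progress cannot be read from either population alone. Lehre [10] proposed to measure progress by the fraction of predator-prey *pairs* in a product set $A_j\times B_j$, called a level. His theorem assumes that the next level is discovered at rate $z_j$, that its share of the pairs grows by a factor $1+\delta$, and that a share $\gamma_0$ of the current level is retained. It concludes that

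$$\mathbb E[T]=O\Big(\frac{\lambda}{\delta}\Big(m\lambda^2+\sum_{j<m}\frac1{z_j}\Big)\Big). \tag{1}$$

This gave the first runtime guarantee for a population-based competitive co-evolutionary algorithm: PDCoEA approximately solves certain instances of BILINEAR within $O(\lambda^3n)$ interactions.

Later work has studied other algorithms on BILINEAR [5, 6, 7], PDCoEA on the DIAGONAL game [11], and the retention of Nash equilibria [1]. We are not aware of an improvement of (1), or of a lower bound for the processes that it covers.

The single-population case is better understood. Corus, Dang, Eremeev and Lehre [2] proved a level-based theorem and gave an example showing that it is almost tight. Doerr and Kötzing [4], whose work is the closest to ours, sharpened it through multiplicative up-drift. For $\gamma_0$ bounded away from 1, and under slightly different conditions, they bound the cost of a level by

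$$O\Big(\frac\lambda\delta\ln(2+\gamma_0\lambda)+\frac1{\delta z_j}\Big). \tag{2}$$

One may expect (2) to extend to co-evolution. It does not. The co-evolutionary conditions constrain only the *product* of two probabilities, and the process is free to change how this product is split between the populations. An even split has little variance, so it delays progress. An uneven split has much variance, so it tends to destroy progress. We show that alternating between the two is, up to a constant factor, the worst that can happen.

The paper is organised as follows. Section 2 recalls the framework and gives three lemmas on the number of pairs in a level. Section 3 proves the new upper bound, and Section 4 constructs processes that match it when all $z_j\le\gamma_0/4$. Section 5 determines the population size threshold for constant $\gamma_0,\delta$ and equal $z_j$, and derives a counterexample to the theorem of [10] as it is stated there. The error is in a constant and is easily repaired. Section 6 treats PDCoEA on BILINEAR. One technical proof is deferred to the appendix.

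### 1.1 Preliminaries

We write $[m]=\{1,\dots,m\}$, $\|x\|$ for the number of 1-bits in $x$, and $\mathbb E_t$ for expectation given the first $t$ generations. The Kullback-Leibler divergence is $D(\cdot\|\cdot)$, and $\mathrm{kl}(x\|y)$ is the divergence between Bernoulli distributions with means $x$ and $y$. We have $\mathrm{kl}(x\|y)\ge2(y-x)^2$, and $\mathrm{kl}(x\|y)\ge(y-x)^2/(2y)$ for $x\le y$.

We use the method of types [3, Section 11.1]. The empirical distribution of $\lambda$ independent samples from $\pi$ equals a given $\pi'$ with probability at most $e^{-\lambda D(\pi'\|\pi)}$. Also, $\Pr(\mathrm{Bin}(\lambda,y)=k)\ge e^{-\lambda\,\mathrm{kl}(k/\lambda\|y)}/(\lambda+1)$.

We also use Ville's inequality: a non-negative supermartingale started at $x$ ever reaches $y>0$ with probability at most $x/y$.

## 2 Co-Evolutionary Processes

We adopt the framework of [10]. A process has populations $P_t\in\mathcal X^\lambda$ and $Q_t\in\mathcal Y^\lambda$. The pairs $(P_{t+1}(i),Q_{t+1}(i))$, $i\in[\lambda]$, are independent samples from a distribution $\mathcal D(P_t,Q_t)$. The two members of a pair may be dependent.

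Levels are sets $A_j\times B_j$, $j\in[m]$, where $m\ge2$ and $A_1\times B_1=\mathcal X\times\mathcal Y$. For populations $P,Q$ and $(x,y)\sim\mathcal D(P,Q)$, put

$$W^{(j)}=\frac{|(P\times Q)\cap(A_j\times B_j)|}{\lambda^2},\qquad u^{(j)}=\Pr(x\in A_j)\Pr(y\in B_j).$$

The *runtime* is $T=\lambda\min\{t\ge0\mid W_t^{(m)}>0\}$. The *current level* is the largest $j$ with $W^{(j)}\ge\gamma_0$. Throughout, $\delta,z_j\in(0,1]$, $0<\gamma_0<1/(1+\delta)$, and $z_*=\min_j z_j$.

**Definition 1.** A process is *admissible* if all populations with current level $j<m$ satisfy

- **(G1)** $u^{(j+1)}\ge z_j$,
- **(G2a)** $u^{(j+1)}\ge(1+\delta)W^{(j+1)}$, provided that $j\le m-2$,
- **(G2b)** $u^{(j)}\ge(1+\delta)\gamma_0$.

These are the conditions of [10, Theorem 3], apart from the condition on the population size.

### 2.1 Counting pairs

Let $(X_i,Y_i)$, $i\in[\lambda]$, be independent and identically distributed in $\{0,1\}^2$, with $\lambda\geq 2$, means $p,q$, and $u=pq>0$. They indicate whether the $i$-th predator lies in a set $A$ and the $i$-th prey in a set $B$. Define

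$$W=\frac1{\lambda^2}\sum_{i,k}X_iY_k,\qquad S=\frac1{\lambda(\lambda-1)}\sum_{i\ne k}X_iY_k .$$

Then $W\ge(1-1/\lambda)S$. We mostly work with $S$, because $\mathbb E[S]=u$ regardless of the dependence within a pair. The first lemma is Hoeffding's averaging argument for U-statistics [8].

**Lemma 1.** Let $N=\lfloor\lambda/2\rfloor$. For every $s>0$,

$$\mathbb E[e^{-S/s}]\le\exp\Big(-\frac us\Big(1-\frac1{2sN}\Big)\Big),\qquad\text{and}\qquad \Pr(S=0)\le(1-u)^N .$$

*Proof.* The variable $S$ is the average, over all permutations $\nu$ of $[\lambda]$, of $\frac1N\sum_{k=1}^NX_{\nu(2k-1)}Y_{\nu(2k)}$. Each of these terms has distribution $\mathrm{Bin}(N,u)/N$. By convexity,

$$\mathbb E[e^{-S/s}]\le\big(1-u(1-e^{-1/(sN)})\big)^N.$$

The first claim follows from $1-e^{-x}\ge x-x^2/2$, and the second by letting $s\to0$. ∎

The next lemma says that $S$ cannot be too concentrated, however $u$ is split.

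**Lemma 2.** If $u\le1/16$, then $\displaystyle\mathbb E[\sqrt S]\le\sqrt u-\frac{\sqrt u}{32\lambda\sqrt u+68}$.

*Proof.* By symmetry, assume $p\le q$, so that $p\le\sqrt u\le1/4$. Put $Z=S/u$ and $\xi=\sum_iX_i-\lambda p$. By exchangeability, $\mathbb E[Zf(\xi)]=\mathbb E[f(\xi)\mid X_1=Y_2=1]$ for every function $f$. Under this conditioning, $\sum_iX_i$ is the sum of 1, the indicator $X_2$, and an independent $\mathrm{Bin}(\lambda-2,p)$ variable. Hence

$$\tfrac12\le1-2p\le\mathbb E[Z\xi]\le2,\qquad\mathbb E[Z\xi^2]\le\lambda p+\tfrac14+4 .$$

Moreover, $\mathbb E[\xi]=0$, $\mathbb E[\xi^2]\le\lambda p$ and $\mathbb E[Z]=1$. Cauchy-Schwarz and $(\sqrt Z+1)^2\le2(Z+1)$ give

$$\tfrac14\le\big(\mathbb E[(Z-1)\xi]\big)^2\le\mathbb E[(\sqrt Z-1)^2]\;\mathbb E[(\sqrt Z+1)^2\xi^2]\le(1-\mathbb E[\sqrt Z])(8\lambda p+17).$$

Rearrange and use $p\le\sqrt u$. ∎

The third lemma gives the worst-case rate at which a level is lost. Put $u_0=(1+\delta)\gamma_0$ and

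$$I=\min\big\{\mathrm{kl}(\gamma_0\|u_0),\ \mathrm{kl}(\sqrt{\gamma_0}\,\|\sqrt{u_0})\big\}. \tag{3}$$

**Lemma 3.** If $u\ge u_0$, then $\Pr(W\le\gamma_0)\le(\lambda+1)^3e^{-\lambda I}$.

The proof is in Appendix A. The first rate in (3) belongs to the distribution with $X_i=1$ and $q=u_0$. The second belongs to $X_i=Y_i$ and $p=q=\sqrt{u_0}$. The lemma says that nothing between these two extremes is worse. The inequalities in Section 1.1 give $I\ge\gamma_0\delta^2/4$.

## 3 A Tight Level-based Theorem

Define $\tau=\tau_1+\tau_2$, where

$$\tau_1(z)=\frac1\delta\ln\big(2+\gamma_0\min\{\delta\lambda,1/z\}\big),\qquad\tau_2(z)=\frac{\min\{1+\lambda\sqrt z,\,1/\delta\}}{\delta\lambda z},$$

and let

$$t_0=\sum_{j=1}^{m-2}\tau(z_j)+1+\frac1{\lambda z_{m-1}} .$$

**Theorem 4.** Assume that

**(G3\*)** $\quad\gamma_0\delta\lambda\ge200\quad$ and $\quad\lambda I\ge\ln(m/z_*)+5\ln\lambda$.

Then every admissible process satisfies $\mathbb E[T]\le10^4\lambda t_0$, for all initial populations.

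Since $\lambda/\sqrt z\le\lambda^2+1/z$, we have $\lambda\tau(z)=O((\lambda^2+1/z)/\delta)$. The theorem therefore improves (1) by a factor $\Omega(\lambda)$ for all parameters satisfying (G3\*). The term $\lambda\tau_2$ has three regimes.

| Range of $z$ | Order of $\lambda\tau_2(z)$ |
|---|---|
| $z\le\lambda^{-2}$ | $1/(\delta z)$ |
| $\lambda^{-2}\le z\le(\delta\lambda)^{-2}$ | $\lambda/(\delta\sqrt z)$ |
| $z\ge(\delta\lambda)^{-2}$ | $1/(\delta^2z)$ |

Only the first agrees with (2). In the second, the number of generations $\tau_2$ has order $1/(\delta\sqrt z)$, so a larger population does not reduce it.

We first treat a single level. Exponential potentials are used in [2, 10]. Separating the small states, where variance creates drift, from the large states follows [4]. We use a whole family of bounded potentials, one for each scale, to bound the time spent at that scale.

**Lemma 5.** Let $\gamma_0\delta\lambda\ge200$ and $z\in(0,1]$. Fix a set $A\times B$. Let $W_t,S_t$ refer to $(P_t,Q_t)$, and let $u_t$ be the product of the marginal probabilities of $A$ and $B$ under $\mathcal D(P_t,Q_t)$. Suppose that $\sigma$ is a stopping time such that, for all $t<\sigma$,

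$$W_t<\gamma_0\qquad\text{and}\qquad u_t\ge\max\{z,(1+\delta)W_t\}.$$

Then $\mathbb E[\sigma]\le5000\,\tau(z)$.

*Proof.* All sums below are over $t<\sigma$. Formally, we stop at a fixed time and pass to the limit. Put $s_0=12/(\delta\lambda)\le1/16$. Since $(1+\delta)(1-1/\lambda)\ge1+3\delta/4$, we have

$$(1+3\delta/4)S_t\le(1+\delta)W_t\le u_t,\qquad\text{hence}\qquad u_t-S_t\ge\tfrac37\delta u_t . \tag{4}$$

Let $s\ge s_0$. As $N\ge\lambda/3$, Lemma 1 gives $\mathbb E_t[e^{-S_{t+1}/s}]\le e^{-(1-\delta/8)u_t/s}$. By (4), $(1-\delta/8)u_t\ge\frac13S_t+\frac23u_t$. Convexity then yields

$$e^{-S_t/s}-\mathbb E_t[e^{-S_{t+1}/s}]\ge\tfrac23\big(e^{-S_t/s}-e^{-u_t/s}\big)\ge0 .$$

The potential lies in $[0,1]$, so

$$\mathbb E\Big[\sum_t\big(e^{-S_t/s}-e^{-u_t/s}\big)\Big]\le\frac32\qquad\text{for every }s\ge s_0. \tag{5}$$

Call generation $t$ *high* if $u_t\ge s_0$, and *low* otherwise.

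*High generations.* Let $s_1=\max\{z,s_0\}$ and $v_t=\max\{s_1,(1+3\delta/4)S_t\}$. In a high generation,

$$v_t\le u_t,\qquad v_t-S_t\ge\tfrac37\delta v_t,\qquad s_1\le v_t\le\max\{s_1,2\gamma_0\}.$$

If $v_t\in[s,2s)$, then the corresponding term of (5) is at least

$$e^{-v_t/s}\,\frac{v_t-S_t}{s}\ge\tfrac37\delta\cdot2e^{-2}.$$

For each $s\ge s_0$, there are thus at most $13/\delta$ such generations in expectation. At most $3\ln(2+\gamma_0/s_1)$ intervals $[2^is_1,2^{i+1}s_1)$ cover the range of $v_t$. The expected number of high generations is therefore at most $39\,\tau_1(z)$.

*Low generations.* These exist only if $z<s_0$, which we now assume. Let $L$ be their expected number, and write $\hat x=\min\{x,s_0\}$. Since $e^{-S_t/s_0}-e^{-u_t/s_0}\ge(\hat u_t-\hat S_t)/(es_0)$, inequality (5) implies

$$\mathbb E\Big[\sum_t(\hat u_t-\hat S_t)\Big]\le5s_0 . \tag{6}$$

By (4), each low generation contributes at least $\frac37\delta z$ to this sum. Hence $L\le140/(\delta^2\lambda z)$.

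For a second bound, consider $R_t=\sqrt{\hat S_t}\in[0,\sqrt{s_0}]$. Jensen's inequality gives $\mathbb E_t[R_{t+1}]\le\sqrt{\hat u_t}$. In a low generation, Lemma 2 improves this by at least

$$g=\frac{\sqrt z}{32\lambda\sqrt z+68}.$$

Since $\hat u_t\ge z$, we also have $\sqrt{\hat u_t}-R_t\le(\hat u_t-\hat S_t)/\sqrt z$. Thus

$$\mathbb E_t[R_{t+1}]-R_t\le\frac{\hat u_t-\hat S_t}{\sqrt z}-g\cdot\mathbf 1\{t\text{ is low}\}.$$

Summing and using (6) gives $gL\le\sqrt{s_0}+5s_0/\sqrt z\le6s_0/\sqrt z$. Hence $L\le4896(1+\lambda\sqrt z)/(\delta\lambda z)$. The two bounds together give $L\le4896\,\tau_2(z)$. ∎

*Proof of Theorem 4.* Let $\sigma$ be the first generation in which either the target $A_m\times B_m$ is hit or the current level decreases. Before $\sigma$, the generations with current level $j$ form an interval that starts at a stopping time.

For $j\le m-2$, Lemma 5 applies to $A_{j+1}\times B_{j+1}$ and bounds the expected length of this interval by $5000\,\tau(z_j)$. For $j=m-1$, Lemma 1 and (G1) show that each generation hits the target with probability at least $1-(1-z_{m-1})^N$. The expected length is then at most $1+3/(\lambda z_{m-1})$. Hence $\mathbb E[\sigma]\le5000\,t_0$.

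Since $\gamma_0\delta\le1/2$, condition (G3\*) gives $\lambda\ge400$. It also gives $\tau_1(z)\le\lambda/37$ and $\tau_2(z)\le\lambda/(40000z)$. Therefore $5000\,t_0\le136\,m\lambda/z_*$. By (G2b) and Lemma 3, the probability that the current level decreases at time $\sigma$ is at most

$$\mathbb E[\sigma]\,(\lambda+1)^3e^{-\lambda I}\le136\,(\lambda+1)^3/\lambda^4<1/2 .$$

These estimates hold for all initial populations. Restarting the argument after each decrease gives $\mathbb E[T]\le2\lambda\cdot5000\,t_0$. ∎

## 4 A Matching Lower Bound

**Theorem 6.** Let $\gamma_0\delta\lambda\ge200$ and $z_j\le\gamma_0/4$ for all $j$. There is an admissible process, with finite strategy spaces and nested levels, such that

$$\mathbb E[T]\ge\lambda t_0/3000 .$$

In this process, the predator and the prey of each pair are sampled independently.

Thus, under (G3\*) and $z_j\le\gamma_0/4$, the worst-case runtime is $\Theta(\lambda t_0)$ with absolute constants. The last sentence of the theorem shows that the gap to (2) does not rely on correlation between the populations. For example, take $\gamma_0=1/4$ and $z_j=(\delta\lambda)^{-2}$. Under (G3\*), the worst-case cost of a level is $\Theta(\lambda^2)$, while (2) evaluates to $O(\delta\lambda^2)$.

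*Proof.* Every individual has a rank in $[m]$, and $A_j$ and $B_j$ consist of the individuals of rank at least $j$. Initially all ranks are 1. At current level $j<m$, let

$$u=\max\{z_j,(1+\delta)W^{(j+1)}\}<1.$$

The new predator has rank $j+1$ with probability $p$, and rank $j$ otherwise. Independently, the same holds for the new prey with probability $q$. A step is *even* if $p=q=\sqrt u$, and *uneven* if $(p,q)=(1,u)$.

The process is admissible whichever type of step is chosen. The choice may depend on a finite memory. This is stored as a label that $\mathcal D$ writes on all new predators and reads from $P(1)$.

The current level passes through $1,\dots,m-1$ in order, and each level $j$ is entered with $W^{(j+1)}=0$. At level $m-1$ we use uneven steps. They hit the target with probability at most $\min\{1,\lambda z_{m-1}\}$ each, which accounts for the last two terms of $t_0$.

Now fix $j\le m-2$. Write $z=z_j$ and $\omega=1/(\delta\lambda)$, and let $\sigma$ be the number of generations spent at level $j$. Count time from the entry to this level, and define $u_t$ by the formula above for all $t\le\sigma$. Then $u_0=z$ in this local notation, and $u_\sigma\ge\gamma_0$. We give two strategies.

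*Strategy A: use only uneven steps.* Put $\mu=\max\{z,\omega\}$ and $\rho=\gamma_0/\mu\ge4$. Let $V_t=u_t-z$ and $\Psi_t=V_t^2+\mu^2$. Here $\lambda W^{(j+1)}_{t+1}\sim\mathrm{Bin}(\lambda,u_t)$. Using $1/\lambda\le\delta\mu$ and $u_t\le V_t+\mu$,

$$\mathbb E_t[V_{t+1}^2]\le(V_t+\delta u_t)^2+\frac{4u_t}\lambda\le V_t^2+\delta(V_t+\mu)(3V_t+5\mu)\le V_t^2+9\delta\Psi_t .$$

So $e^{-9\delta t}\Psi_t$ is a supermartingale until time $\sigma$. It starts at $\mu^2$, and $\Psi_\sigma\ge(3\gamma_0/4)^2$. By Ville's inequality,

$$\Pr\Big(\sigma\le\frac{\ln\rho}{9\delta}\Big)\le\frac{16}{9\rho}\le\frac49 .$$

As $\ln\rho\ge\frac34\ln(2+\rho)$, we obtain $\mathbb E[\sigma]\ge\tau_1(z)/22$.

*Strategy B: alternate.* We use this only when $z\le\omega/206$. Let $H=\lfloor\min\{\lambda\sqrt z,1/\delta\}\rfloor$. A *round* starts with $u_t=z$. It makes $H$ even steps, and then at least one uneven step, continuing with uneven steps until $u_t=z$ again. The round is *critical* if $u_t\ge\omega$ at some time during it. Since $\omega\le\gamma_0$, the level can only be left once some round has become critical.

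For the even part, assume $H\ge1$. Let $r_t=\sqrt{u_t}$, and now put $V_t=r_t-\sqrt z$ and $\Psi_t=V_t^2+z$. Let $M$ be the arithmetic mean of the two fractions of rank $j+1$ in generation $t+1$. It has mean $r_t$ and variance at most $r_t/(2\lambda)$. By the AM-GM inequality, $0\le V_{t+1}\le|\sqrt{1+\delta}\,M-\sqrt z|$. Using $\delta\le1/H$, $1/\lambda\le\sqrt z/H$ and $r_t^2\le2\Psi_t$,

$$\mathbb E_t[V_{t+1}^2]\le\Big(V_t+\frac{\delta r_t}2\Big)^2+\frac{r_t}\lambda\le V_t^2+\frac{5r_t^2}{4H}\le V_t^2+\frac{5}{2H}\Psi_t .$$

Let $u^*$ be the value of $u_t$ at the end of the even part, or at the first time that $u_t\ge\omega$ if this is earlier. Then $\mathbb E[u^*]\le2e^{5/2}z\le25z$. This also holds when $H=0$.

For the uneven part, let $f(x)=1-e^{-4x/\omega}$. Suppose $u=u_t<\omega\le1/4$. Put $s=4\delta(1+\delta)$ and $x=u(1-e^{-s})$, so that $x\le us/(1+s/2)$. Then

$$-\ln(1-x)\le\frac x{1-x}\le\frac{us}{1+s/4}\le4\delta u,$$

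and therefore

$$\mathbb E_t\big[f\big((1+\delta)W^{(j+1)}_{t+1}\big)\big]=1-(1-x)^\lambda\le f(u).$$

Thus $f(u_t)$, replaced by 0 when the round ends, is a supermartingale until $u_t\ge\omega$. Given the past, a round is critical with probability at most $\mathbb E[f(u^*)]/f(\omega)\le103z/\omega$.

The expected number of rounds before the first critical one is hence at least $\omega/(103z)-1\ge\omega/(206z)$. Each lasts at least $H+1\ge\frac12\min\{1+\lambda\sqrt z,1/\delta\}$ generations. So $\mathbb E[\sigma]\ge\tau_2(z)/412$.

*Choice of strategy.* If $z\le\omega/206$, the slower of the two strategies has $\mathbb E[\sigma]\ge\tau(z)/434$. Otherwise, $\tau_2(z)<206/\delta\le115\,\tau_1(z)$, and Strategy A has $\mathbb E[\sigma]\ge\tau(z)/3000$. Summing over the levels completes the proof. ∎

## 5 A Population Size Threshold

We next show that the constant $I$ in (G3\*) is exact. In this section, $u_0=(1+\delta)\gamma_0$ as in (3).

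**Theorem 7.** Fix constants $\gamma_0,\delta$ and $\eta\in(0,1)$. Let $m$ be sufficiently large, and let all $z_j$ equal some $z\in(0,\gamma_0]$.

1. If $\lambda\ge(1+\eta)\ln(m/z)/I$, then every admissible process has $\mathbb E[T]=O(m(\lambda\ln\lambda+1/z))$.
2. If $\lambda\le(1-\eta)\ln(m/z)/I$, then some admissible process with nested levels has $\mathbb E[T]\ge\exp(m^{\eta/2})$.

*Proof.* In the first case, (G3\*) holds for large $m$, and Theorem 4 applies.

For the second case, let $\pi$ be whichever of the two distributions described after Lemma 3 attains the minimum in (3). Let $\varphi$ be the probability that $\lambda$ samples from $\pi$ give $W<\gamma_0$. This is a binomial lower tail. The term with the largest admissible count, estimated as in Section 1.1, gives

$$\varphi\ge c\,e^{-\lambda I}/\lambda$$

for a constant $c=c(\gamma_0,\delta)>0$.

Take $\mathcal X=\mathcal Y=[m]$ and $A_j=B_j=\{j,\dots,m\}$, and start with all individuals equal to 1. At current level $j<m$, put $u=\max\{z,(1+\delta)W^{(j+1)}\}\le u_0$. To produce a pair, draw $(X,Y)\sim\pi$.

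- The prey is $j+1$ if $Y=1$, and 1 otherwise.
- The predator is 1 if $X=0$. Otherwise it is $j+1$ with probability $u/u_0$, and $j$ with the remaining probability.

Then $u^{(j+1)}=u$ and $u^{(j)}\ge u_0$, so the process is admissible.

From a level $j\ge2$, the process moves to level 1 with probability $\varphi$ in each generation. Otherwise it stays at $j$ or moves to $j+1$. When level $j$ is entered, no predator equals $j+1$. As long as this remains so, such a predator appears with probability at most $\zeta=\lambda z/\gamma_0$ per generation. Hence the process reaches level $j+1$ before level 1 with probability at most $\zeta/(\zeta+\varphi)$.

Since $\lambda=O(\ln(m/z))$, for large $m$ we have

$$\frac\varphi\zeta\ge\frac{c\gamma_0(m/z)^\eta}{m\lambda^2}\ge m^{2\eta/3-1}.$$

To hit the target, the process must pass levels $2,\dots,m-2$ without returning to level 1. Each attempt succeeds with probability at most

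$$(1+m^{2\eta/3-1})^{-(m-3)}\le\exp(-m^{2\eta/3}/3).$$

There are at most $t$ attempts in $t$ generations, and the claim follows. ∎

For fixed $\gamma_0$ and $\delta\to0$, expanding (3) gives

$$I\sim\frac{\delta^2}{2\max\{1/\gamma_0-1,\ 4/\sqrt{\gamma_0}-4\}}.$$

In this limit, the worst case changes at $\gamma_0=1/9$. Below this value, one population carries all the risk of losing a level. Above it, the worst case consists of two perfectly correlated populations.

Condition (G3) of [10] requires $\lambda\ge2(\gamma_0\delta^2)^{-(1+\upsilon)}\ln(m/z_*)$, where the constant $\upsilon>0$ may be chosen freely.

**Corollary 8.** Conditions (G1), (G2a), (G2b) and (G3) of [10] do not imply (1), even for arbitrarily large $\lambda$.

*Proof.* Take $\delta=1$, $\gamma_0=z_j=\upsilon=1/10$, and $\lambda=\lceil26\ln(10m)\rceil$. Condition (G3) holds because $2\cdot10^{1.1}<26$, and (1) would give $\mathbb E[T]=O(m\ln^3m)$. However, $I\le\mathrm{kl}(0.1\|0.2)<0.0367$. For large $m$, part 2 of Theorem 7 applies with $\eta=0.04$ and gives a process with $\mathbb E[T]\ge\exp(m^{1/50})$. ∎

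The same example applies to the variant with explicit constants in Appendix B of the arXiv version of [10]. The cause is an arithmetic slip. Substituting $\delta_1=3\delta/8$ into $\delta_1(3\delta-4\delta_1)/11$ gives $9\delta^2/176$, whereas the proof continues with $9\delta^2/16$.

To repair the theorem, it suffices to replace the factor 2 in (G3) by 5. Since $I\ge\gamma_0\delta^2/4$, the modified condition implies (G3\*) for sufficiently large $\lambda$.

## 6 The Runtime of PDCoEA on BILINEAR

Let $\mathcal X=\mathcal Y=\{0,1\}^n$. The BILINEAR function is $g(x,y)=\|y\|(\|x\|-\beta n)-\alpha n\|x\|$.

PDCoEA [10] starts from uniformly random populations. To produce a pair, it draws $(x_1,y_1)$ and $(x_2,y_2)$ independently and uniformly from $P_t\times Q_t$. It selects the first pair if $g(x_1,y_2)\ge g(x_1,y_1)\ge g(x_2,y_1)$, and the second pair otherwise. It then flips each bit with probability $\chi/n$.

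The runtime $T$ now refers to the target used in [10], namely

$$\{x:\|x\|<\beta n\}\times\{y:(\alpha-\varepsilon)n\le\|y\|<\alpha n\}.$$

The assumptions below include those of [10, Theorem 15].

**Theorem 9.** Let $\alpha,\beta,\varepsilon\in(0,1)$ and $\chi\in(0,1/50]$ be constants with $\alpha-\varepsilon\ge4/5$, and let $2000\ln n\le\lambda\le\mathrm{poly}(n)$. There is a constant $C$ such that, for all $r\in\mathbb N$,

$$\Pr(T\le\lambda n/5)=e^{-\Omega(n)},\qquad\Pr(T>Cr\lambda n)\le2^{-r}+e^{-\Omega(n)}.$$

*Proof.* Call $Q$ *safe* if all its members have fewer than $\alpha n$ 1-bits. For safe $Q$, the first pair is selected exactly when

$$\|x_1\|\le\|x_2\|\qquad\text{and}\qquad(\|y_2\|-\|y_1\|)(\|x_1\|-\beta n)\ge0. \tag{7}$$

We first analyse a modified process, which outputs $(0^n,1^n)$ whenever $Q$ is unsafe.

*Levels.* Let $C_{k,\ell}=\{\|x\|\le k\}\times\{\|y\|\ge\ell\}$, $k_0=\lceil\beta n\rceil-1$ and $\ell_0=\lceil(\alpha-\varepsilon)n\rceil$. We use the $O(n)$ levels

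$$C_{n,0},\ C_{n-1,0},\ \dots,\ C_{k_0,0},\ C_{k_0,1},\ \dots,\ C_{k_0,\ell_0},$$

with $\gamma_0=1/2$ and $\delta=1/10$. The conditions are trivial for unsafe $Q$, so let $Q$ be safe.

Consider the current level or the next one. Let $a$ and $b$ be the fractions of predators and prey in its two factors. Either $\ell=0$ and $b=1$, or $k=k_0$ and $a\ge1/2$.

By (7), the selected predator lies in the first factor with probability at least $a+a(1-a)/2$. Now let $k=k_0$. If only $y_1$ lies in the second factor, then (7) holds with probability at least $a(1-a)+a^2/2$. If only $y_2$ does, then (7) holds with probability at most $(1-a)^2$. In all cases, the product of the two selection probabilities is therefore at least

$$G=ab\Big(1+\frac{1-a}2\Big)\big(1+(1-b)\psi(a)\big),\qquad\psi(a)=\tfrac12-\tfrac32(1-a)^2 .$$

We claim that $G\ge1.15\min\{ab,1/2\}$. For $b=1$, this is immediate from $G=a(3-a)/2$. For $a\ge1/2$, we have $\psi(a)\in[1/8,1/2]$. Then $G$ increases with $b$, so we may assume $b\le1/(2a)$. This gives

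$$\frac G{ab}\ge1+\frac{1-a}2+\Big(1-\frac1{2a}\Big)\psi(a).$$

For $a\le0.7$, the first two terms suffice. For $a\ge0.7$, replace $\psi(a)$ by its lower bound $0.365$. The resulting function is concave and exceeds $1.15$ at $a=0.7$ and $a=1$. This proves the claim.

As $(1-\chi/n)^{2n}\ge0.96$ and $1.15\cdot0.96>1.1$, conditions (G2a) and (G2b) hold. An individual that needs a mutation to enter the next level has at least $\min\{\beta,1-\alpha\}n$ suitable bits. Hence (G1) holds with $z_j=\chi\min\{\beta,1-\alpha\}/3$. Finally, $I>1/500$, so (G3\*) holds for large $n$.

Since $\tau(z_j)=O(1)$, Theorem 4 bounds the expected time for the modified process to hit $C_{k_0,\ell_0}$ by $O(\lambda n)$, from any state. By repeated use of Markov's inequality, this time exceeds $Cr\lambda n$ with probability at most $2^{-r}$.

*The prey remain safe.* We use an exponential moment, in the spirit of negative drift in populations [9]. Let $h(y)=4^{\|y\|-(\alpha-\varepsilon)n}$, and let $\Phi_t$ be the mean of $h$ over $Q_t$. Then $\mathbb E[\Phi_0]\le(2.5\cdot4^{-4/5})^n\le e^{-0.19n}$. A mutated copy $y'$ of $y$ satisfies

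$$\mathbb E[h(y')]\le h(y)\exp\Big(3\chi\Big(1-\frac{5\|y\|}{4n}\Big)\Big)\le h(y)+1. \tag{8}$$

The last step holds because the exponent is positive only when $h(y)\le1$.

Suppose that $Q_t$ is safe and the target has not been hit. If some predator has $\|x\|<\beta n$, then $h<1$ on $Q_t$. Otherwise, selection does not increase the mean of $h$. Indeed, if $\|x_1\|>\beta n$, then (7) implies $h(y_1)\le h(y_2)$, and if $\|x_1\|=\beta n$, then (7) does not depend on the prey.

In both cases, $\mathbb E_t[\Phi_{t+1}]\le\Phi_t+2$. An unsafe population has $\Phi_t\ge4^{\varepsilon n}/\lambda$. So the probability of an unsafe population by generation $\min\{t,T/\lambda\}$ is at most $\lambda(2t+1)4^{-\varepsilon n}$.

While the prey are safe, the two processes agree, and hitting $C_{k_0,\ell_0}$ is the same as hitting the target. This proves the upper bound for $r\le n$. The case $r=n$ implies it for all larger $r$.

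*Lower bound.* The selected prey is $y_1$ or $y_2$. Thus (8) gives $\mathbb E[\Phi_{t+1}]\le2e^{3\chi}\mathbb E[\Phi_t]\le e^{0.76}\,\mathbb E[\Phi_t]$. Hitting the target requires $\Phi_t\ge1/\lambda$. Therefore

$$\Pr(T\le\lambda n/5)\le\lambda(n/5+1)\,e^{0.152n-0.19n}=e^{-\Omega(n)}.\qquad∎$$

## 7 Conclusion

Under (G3\*) and for $z_j\le\gamma_0/4$, we have determined up to absolute constants the runtime that the co-evolutionary level conditions guarantee. For constant $\gamma_0,\delta$ and equal $z_j$, we have determined the population size that they require up to a factor $1+o(1)$. Both answers reflect the freedom of a process to distribute progress between its two populations.

The processes in Sections 4 and 5 are designed to be slow. They limit what the conditions can prove, and particular algorithms may be faster. It remains open whether a natural selection mechanism exhibits the intermediate regime $\lambda/(\delta\sqrt z)$, and what the bounds are for more than two populations.

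## A Technical Results

*Proof of Lemma 3.* Recall that $u_0=(1+\delta)\gamma_0$. There are at most $(\lambda+1)^3$ empirical distributions on $\{0,1\}^2$. By the method of types, it suffices to prove that $D(\pi'\|\pi)\ge I$ whenever $\pi$ has means $p,q$ with $pq\ge u_0$, and $\pi'$ has means $p',q'$ with $p'q'\le\gamma_0$.

Assume $p\le q$. If $q=1$, then a finite divergence forces $q'=1$, and the divergence is at least $\mathrm{kl}(\gamma_0\|u_0)$. So assume $q<1$.

*Step 1: reduction to $X\le Y$.* Choose $t>0$ with $tp'+q'/t\le2\sqrt{\gamma_0}$, and put $\xi=tX+Y/t$. Let $\bar\pi$ be the distribution with means $p,q$ under which $X\le Y$.

For $\theta\ge0$ and fixed means, $\mathbb E[e^{-\theta\xi}]$ is non-decreasing in $\Pr(X=Y=1)$, so it is largest under $\bar\pi$. The variational inequality for the divergence gives

$$D(\pi'\|\pi)\ge-\theta\,\mathbb E_{\pi'}[\xi]-\ln\mathbb E_\pi[e^{-\theta\xi}]\ge-2\theta\sqrt{\gamma_0}-\ln\mathbb E_{\bar\pi}[e^{-\theta\xi}].$$

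Let $\pi_\theta$ be proportional to $e^{-\theta\xi}\bar\pi$. The mean of $\xi$ under $\pi_\theta$ exceeds $2\sqrt{\gamma_0}$ at $\theta=0$. It tends to 0 as $\theta\to\infty$, since $q<1$. Choose $\theta$ so that it equals $2\sqrt{\gamma_0}$. The right-hand side above is then $D(\pi_\theta\|\bar\pi)$, and by AM-GM the product of the means of $\pi_\theta$ is at most $\gamma_0$.

Moving $\pi_\theta$ along the segment towards $\bar\pi$ does not increase the divergence. We may therefore assume that $X\le Y$ under both distributions, and that $p'q'=\gamma_0$.

*Step 2: reduction to one variable.* Write $q'=e^s\in[\sqrt{\gamma_0},1]$, $p'=\gamma_0e^{-s}$ and $r=p/q$. By the chain rule, the divergence is

$$\Delta=\mathrm{kl}(q'\|q)+q'\,\mathrm{kl}(p'/q'\,\|\,r).$$

For $\kappa>0$, the maximum of $\kappa\ln(rq^2)-\Delta$ over $r,q\in(0,1]$ is attained at

$$r=\frac{\kappa+p'}{\kappa+q'},\qquad q=\frac{2\kappa+q'}{2\kappa+1}. \tag{9}$$

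With $E(x)=x\ln x$, its value is

$$M(s,\kappa)=E(\kappa+p')-E(p')+E(2\kappa+q')-E(\kappa+q')-E(2\kappa+1).$$

Since $rq^2=pq\ge u_0$, we get $\Delta\ge f(s):=\sup_{\kappa>0}\big(\kappa\ln u_0-M(s,\kappa)\big)$.

The partial derivative $M_\kappa$ equals $\ln(rq^2)$ evaluated at (9). It runs from $\ln\gamma_0$ to 0 as $\kappa$ runs from 0 to $\infty$, and

$$M_{\kappa\kappa}=\frac1{\kappa+p'}-\frac1{\kappa+q'}+\frac4{2\kappa+q'}-\frac4{2\kappa+1}>0 .$$

So the supremum is attained at a unique $\kappa$, which depends smoothly on $s$, and there (9) satisfies $rq^2=u_0$. In particular, $f=\mathrm{kl}(\gamma_0\|u_0)$ at $q'=1$, and $f=\mathrm{kl}(\sqrt{\gamma_0}\|\sqrt{u_0})$ at $q'=\sqrt{\gamma_0}$. It remains to show that $f$ has no interior minimum.

*Step 3: interior critical points are maxima.* We have $f'=-M_s$ and $f''=-M_{ss}+M_{s\kappa}^2/M_{\kappa\kappa}$. The equation $M_s=0$ reads

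$$\frac{q'}\kappa\ln\frac{2\kappa+q'}{\kappa+q'}=\frac{p'}\kappa\ln\frac{\kappa+p'}{p'}=:\ell . \tag{10}$$

Put

$$c_1=\frac{q'^2}{(\kappa+q')(2\kappa+q')},\qquad c_2=\frac{p'}{\kappa+p'},\qquad c_3=\frac{q'}{\kappa+q'} .$$

Differentiation gives, at such a point,

$$M_{ss}/\kappa=2\ell-c_1-c_2,\qquad M_{s\kappa}=c_1-c_2,\qquad\kappa M_{\kappa\kappa}\ge c_3-c_2 .$$

Applying $\ln(1+x)>x/(1+x)$ to both sides of (10) shows that $\ell>c_1$ and $\ell>c_2$. Hence $M_{ss}/\kappa>|c_1-c_2|$.

Next, the function $F(x)=x\ln(1+\kappa/x)$ is increasing. By (10) and $q'(2\kappa+q')<(\kappa+q')^2$, we have $F(p')<F(q'/2)$. So $p'<q'/2$, which gives

$$c_2<\frac{q'}{2\kappa+q'}=\frac{c_1+c_3}2 .$$

Together with $c_1<c_3$, this yields $\kappa M_{\kappa\kappa}>|c_1-c_2|$.

Multiplying the two inequalities gives $M_{ss}M_{\kappa\kappa}>M_{s\kappa}^2$, so $f''<0$. The minimum of $f$ is therefore at an endpoint, and equals $I$. ∎
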